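# Two properties suffice for learning with lattices: characterizations with time and data bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heinz, Kasprzik and Kötzing characterized lattice classes by four properties of a learner: consistency, conservativeness, set-drivenness and strong monotonicity. We show that two properties suffice. A class is contained in a lattice class iff it has a consistent and strongly monotone learner, iff it has a consistent and iterative learner. Among seven standard properties of lattice learners, these two pairs are the only minimal sufficient combinations.

We then give quantitative versions of the characterization. It remains true when the learner and the lattice operations are restricted to polynomial time. Alternatively, the lattice can be chosen so that its learner needs only a locking sequence of the given learner and an arbitrarily slowly growing number of further short examples. A constant number does not suffice.

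We also answer a question of Heinz, Kasprzik and Kötzing. Polynomial update time of a lattice learner yields polytime lattice operations for some superclass, but not always for the class itself.

Finally, we prove, without any complexity assumption, that polynomial time and polynomial data cannot always be preserved together.

*Keywords:* Learning from positive data; Lattice theory; Characteristic sets; Polynomial time

## 1. Introduction

A learner that sees only positive examples has to decide how far to generalize them. A common answer in grammatical inference is to conjecture the smallest admissible language containing the data. We ask which learners can be replaced by one of this kind, and what the replacement costs.

We work in Gold's model [8]. A learner reads an enumeration of a target language and issues a hypothesis after each datum. It *TxtEx-learns* the language if, on every enumeration, its hypotheses settle on one correct description.

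Heinz, Kasprzik and Kötzing [10] studied learners that map each datum into a semi-lattice and conjecture the supremum of the values seen. The resulting *Lattice Classes (LCs)* cover many familiar families, such as the $k$-reversible and the locally $k$-testable languages. The main theorem of [10] says that a class is contained in an LC iff it has a learner that is at once consistent, conservative, set-driven and strongly monotone.[^1]

We strengthen this theorem as follows.

(i) Conservativeness and set-drivenness can both be dropped, and strong monotonicity can be exchanged for iterativeness (Theorem 3.4). We determine all combinations of the learner properties in [10] that characterize the subclasses of LCs (Corollary 3.7).

(ii) The characterization holds in polynomial time (Theorem 4.1). Together with Theorem 4.2, this answers the question in [10, Section 8] of whether polynomial update time implies polytime lattice operations.

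(iii) The passage to a lattice costs almost no data. For any computable, non-decreasing, unbounded $g$, the lattice can be chosen so that every locking sequence of size $n$ becomes a characteristic set after adding at most $g(n)$ words of length at most $n$ (Theorem 5.1). No constant can replace $g$ (Theorem 6.4).

(iv) The guarantees in (ii) and (iii) cannot be combined, even if the data may grow polynomially and the given learner lacks only set-drivenness among the four original properties (Theorem 6.5).

The closest earlier work concerns indexed families with uniformly decidable hypothesis spaces. There, Lange and Zeugmann characterized strongly monotone learning by finite sets and showed that such learners can be made iterative [13] and, with class-comprising hypothesis spaces, set-driven [14]. For indexed families, item (iv) of Theorem 3.4 therefore follows from [14] and [10]. We include it for the sake of its quantitative versions. Further comparisons in this setting appear in [1], and Jain, Lange and Zilles [11] study consistent and conservative iterative learners. For computably enumerable hypotheses, set-drivenness does restrict strongly monotone learners [12]; see also [6]. Our two-property characterizations assume nothing about the hypothesis space.

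Several of our tools are classical. A consistent learner decides its target through its mind changes after a locking sequence (see [2,15]). The delay in Lemma 3.3 is a form of Pitt's trick [17], which Case and Kötzing [3] showed to be compatible with consistency, conservativeness and prudence. A polytime lattice additionally needs unique grammars and polytime suprema of arbitrary grammars. We obtain these from the unique minimal generating sets familiar from convex geometries [7]. Closure operators were used for learning in [4], and the joint requirement of polynomial time and data goes back to de la Higuera [5].

Section 2 fixes the definitions and Section 3 proves the characterizations. Section 4 treats time, Section 5 treats data, and Section 6 gives the lower bounds.

## 2. Definitions and basic properties

We take $\Sigma=\{0,1\}$. Words over other alphabets, numbers, tuples and finite sets are efficiently coded in binary, and $[a,j]$ is the code of a word $a$ paired with a number $j$. The set of words of length at most $m$ is $\Sigma^{\le m}$. Logarithms have base 2.

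Let $\mathbb{S}\mathrm{eq}$ be the set of finite sequences over $\Sigma^*\cup\{\#\}$, where $\#$ is a pause. We write $\diamond$ for concatenation and $\mathrm{content}(\sigma)$ for the set of words in $\sigma$. The *size* $\|\sigma\|$ is the sum of $|x|+1$ over all entries $x$ of $\sigma$, with $|\#|=0$. The size $\|D\|$ of a finite set of words is defined in the same way. Every word in $\sigma$ is shorter than $\|\sigma\|$, and there are at most $4^{s+1}$ sequences of size at most $s$.

We use the NP-completeness of satisfiability (see [16]) and two instances of the time hierarchy theorem [9]: $\mathrm P\ne\mathrm{EXP}$, and some set decidable in time $O(2^{2^n})$ is not in EXP.

### 2.1. Lattice spaces

**Definition 2.1** ([10]). A *Lattice Space (LS)* $(V,f)$ consists of an upper semi-lattice $(V,\sqsubseteq)$ and a map $f:\Sigma^*\to V$ such that $f$ and $\sqcup$ are total computable and each element of $V$ is the supremum of finitely many values of $f$. Elements of $V$ are called *grammars* and are identified with their codes. As the supremum of the empty set, $V$ has a least element. We put
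$$L_f(v)=\{x\mid f(x)\sqsubseteq v\},\qquad \mathcal L_f=\{L_f(v)\mid v\in V\},$$
and call $\mathcal L_f$ a *Lattice Class (LC)*. The LS is *polytime* iff $f$ and $\sqcup$ are computable in polynomial time.

For finite $D\subseteq\Sigma^*$, let $c_f(D)=L_f(\bigsqcup_{x\in D}f(x))$. This is the least member of $\mathcal L_f$ containing $D$. We call $D$ a *characteristic set* for $L$ iff $c_f(D)=L$.

### 2.2. Learning in the limit

A *learner* is a total computable function $h:\mathbb{S}\mathrm{eq}\to\mathbb N$. A *hypothesis space* assigns a language $L(p)$ to each $p\in\mathbb N$. It is *uniformly decidable* (in polynomial time) iff the relation $x\in L(p)$ is decidable (in polynomial time).

A *text* for $L$ is an infinite sequence over $\Sigma^*\cup\{\#\}$ with content $L$. The learner $h$ *learns* $L$ iff, on the initial segments of each text for $L$, its outputs converge to some $p$ with $L(p)=L$. The class of these languages is $\mathbf{TxtEx}(h)$, and $h$ learns $\mathcal L$ iff $\mathcal L\subseteq\mathbf{TxtEx}(h)$.

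A *locking sequence* for $h$ on $L$ is a sequence $\tau$ over $L\cup\{\#\}$ such that $L(h(\tau))=L$ and $h(\tau\diamond\rho)=h(\tau)$ for all sequences $\rho$ over $L\cup\{\#\}$. Every $L\in\mathbf{TxtEx}(h)$ has one [2].

**Definition 2.2.** In the following, $\sigma$ ranges over all of $\mathbb{S}\mathrm{eq}$ and $x$ over $\Sigma^*\cup\{\#\}$. A learner $h$ is

- *(globally) consistent* iff $\mathrm{content}(\sigma)\subseteq L(h(\sigma))$;
- *(locally) conservative* iff $h(\sigma\diamond x)=h(\sigma)$ whenever $x\in L(h(\sigma))\cup\{\#\}$;
- *set-driven* iff $h(\sigma)$ depends only on $\mathrm{content}(\sigma)$;
- *strongly monotone* iff $L(h(\sigma))\subseteq L(h(\sigma\diamond x))$;
- *iterative* iff $h(\sigma\diamond x)=h^{it}(h(\sigma),x)$ for some function $h^{it}$;
- *prudent* iff $L(h(\sigma))\in\mathbf{TxtEx}(h)$;
- *optimal* iff every learner for $\mathbf{TxtEx}(h)$ that converges earlier than $h$ on some text for a language of this class converges later than $h$ on another such text.

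Further, $h$ is *polytime iterative* iff $h^{it}$ can be chosen polytime, and $h$ is *polytime* iff $h(\sigma)$ is computable in time polynomial in $\|\sigma\|$.

### 2.3. Learning with lattices

The *lattice learner* of an LS $(V,f)$ is $\phi_f(\sigma)=\bigsqcup_{x\in\mathrm{content}(\sigma)}f(x)$. Its locking sequences on $L$ are exactly the sequences whose content is a characteristic set for $L$. For every word $x$,
$$x\in c_f(\mathrm{content}(\sigma))\iff\phi_f(\sigma\diamond x)=\phi_f(\sigma).\tag{1}$$

**Theorem 2.3** ([10, Theorems 2.9 and 4.5]). *For each LS $(V,f)$, the learner $\phi_f$ learns $\mathcal L_f$, has the seven properties listed in Definition 2.2, and uses a uniformly decidable hypothesis space. If the LS is polytime, then $\phi_f$ is polytime iterative and its hypothesis space is uniformly decidable in polynomial time.*

We will build lattice spaces from *closure operators*, that is, from extensive, monotone and idempotent maps on the subsets of $\Sigma^*$.

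**Lemma 2.4.** *Let $c$ be a closure operator. Let $\nu$ be a computable map on finite sets such that $c(\nu(D))=c(D)$ and $\nu(D)$ depends only on $c(D)$. Then*
$$V=\mathrm{range}(\nu),\qquad f(x)=\nu(\{x\}),\qquad u\sqcup v=\nu(u\cup v)$$
*define an LS with $\phi_f(\sigma)=\nu(\mathrm{content}(\sigma))$ and $c_f(D)=c(D)$ for all finite $D$. Such a $\nu$ exists whenever $x\in c(D)$ is decidable from $x$ and finite $D$.*

**Proof.** Let $u\sqsubseteq v$ iff $c(u)\subseteq c(v)$. The assumptions make $c$ injective on $V$, so this is a partial order. Its least element is $\nu(\emptyset)$. As $c(u\cup v)$ is the least closed set containing $c(u)$ and $c(v)$, the supremum of $u$ and $v$ is $\nu(u\cup v)$. By induction, $\bigsqcup_{x\in D}f(x)=\nu(D)$. Moreover, $L_f(v)=\{x\mid c(\{x\})\subseteq c(v)\}=c(v)$.

For the last claim, let $\nu(D)$ be the first $D'$, in an effective list of all finite sets, with $D\subseteq c(D')$ and $D'\subseteq c(D)$. □

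## 3. Characterizations of lattice classes

In this section we turn a learner into a family of rules, and then turn the rules into a lattice.

**Definition 3.1.** A *rule system* for a class $\mathcal L$ is a uniformly decidable family of languages $(R_\sigma)_{\sigma\in\mathbb{S}\mathrm{eq}}$ such that each $L\in\mathcal L$ satisfies the following.

- (R1) If $\mathrm{content}(\sigma)\subseteq L$, then $R_\sigma\subseteq L$.
- (R2) There is $\tau$ with $\mathrm{content}(\tau)\subseteq L=R_\tau$. We call such a $\tau$ a *seed* of $L$.

The system is *fast* iff there are a number $k$ and an algorithm deciding $x\in R_\sigma$ which, for each fixed $\sigma$, runs in time $O((|x|+1)^k)$. The hidden constant may depend on $\sigma$ in any way.

**Lemma 3.2.** *Suppose that a learner $h$ is*

(a) *consistent and strongly monotone; or*

(b) *consistent and iterative; or*

(c) *strongly monotone with a uniformly decidable hypothesis space.*

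*Then $\mathbf{TxtEx}(h)$ has a rule system in which every locking sequence is a seed. The system is fast if, respectively, (a) $h$ is polytime, (b) $h$ is polytime iterative, or (c) the hypothesis space is uniformly decidable in polynomial time.*

**Proof.** In cases (a) and (b), let $R_\sigma=\{x\in\Sigma^*\mid h(\sigma\diamond x)=h(\sigma)\}$. In case (c), let $R_\sigma=L(h(\sigma))$. Both families are uniformly decidable.

Regarding (R1): Let $L\in\mathbf{TxtEx}(h)$, $\mathrm{content}(\sigma)\subseteq L$ and $x\in R_\sigma$. Since $\sigma$ extends to a text for $L$, there is $\rho$ with $L(h(\sigma\diamond\rho))=L$. In case (a),
$$x\in L(h(\sigma\diamond x))=L(h(\sigma))\subseteq L(h(\sigma\diamond\rho))=L.$$
The last inclusion also settles case (c). In case (b), iterativeness gives $h(\sigma\diamond x\diamond\rho)=h(\sigma\diamond\rho)$, so $x\in L$ by consistency.

Regarding (R2): A locking sequence $\tau$ on $L$ satisfies $L\subseteq R_\tau$, and (R1) gives equality.

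Regarding time: First compute $h(\sigma)$, at a cost independent of $x$. What remains is one polytime computation, on $\sigma\diamond x$ in case (a) and on $(h(\sigma),x)$ otherwise, and at most one comparison. The degree of the time bound does not depend on $\sigma$. □

Closing a finite set under all rules need not give a decidable relation, because a short word may be derivable only through very long ones. We therefore keep only the rules whose conclusion is much longer than their premise.

Call an LS *sample-based* iff its grammars are finite sets of words and $\phi_f(\sigma)\subseteq\mathrm{content}(\sigma)$ for all $\sigma$.

**Lemma 3.3.** *If $\mathcal L$ has a rule system, then $\mathcal L\subseteq\mathcal L_f$ for a sample-based LS $(V,f)$. If the system is fast, the LS can also be chosen polytime.*

**Proof.** Call $(\sigma,x)$ *active* iff $x\in R_\sigma$ and $2^{\|\sigma\|}\le|x|$. In the fast case, require in addition that the algorithm of Definition 3.1 confirms $x\in R_\sigma$ within $(|x|+1)^{k+1}$ steps. In both cases, for each $\sigma$, the pair $(\sigma,x)$ is active for all but finitely many $x\in R_\sigma$.

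Say that $x$ is *derived in* a set $C$ iff $\mathrm{content}(\sigma)\subseteq C$ for some active pair $(\sigma,x)$. The words of such a $\sigma$ are shorter than $\log|x|$. Let $c(S)$ be the least superset of $S$ that contains every word derived in it. Then $c$ is a closure operator, and
$$x\in c(S)\iff x\in S\ \text{ or }\ x\text{ is derived in }c(S).\tag{2}$$

For finite $D$, we can decide whether a word $x$ is derived in $c(D)$ as follows. The empty word never is. For any other $x$, use (2) to determine, in order of length, which words shorter than $\log|x|$ lie in $c(D)$. Then inspect all $\sigma$ with $\|\sigma\|\le\log|x|$. This involves $O(|x|)$ words and $O(|x|^2)$ sequences for each word. In the fast case, it takes time polynomial in $\|D\|+|x|$.

For a closed set $C$, let $\mathrm{base}(C)$ be the set of words of $C$ that are not derived in $C$. Induction on word length gives $c(\mathrm{base}(C))=C$. By (2), $\mathrm{base}(c(D))\subseteq D$. Hence $\nu(D)=\mathrm{base}(c(D))$ is computed by deleting from $D$ the words derived in $c(D)$. Lemma 2.4 now gives a sample-based LS, which is polytime in the fast case.

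Let $L\in\mathcal L$. By (R1), $L$ is closed. If $\tau$ is a seed of $L$, then all but finitely many words of $L=R_\tau$ are derived in $L$. So $\mathrm{base}(L)$ is finite, and $L=c(\mathrm{base}(L))\in\mathcal L_f$. □

We can now state the first main theorem.

**Theorem 3.4.** *For any class $\mathcal L$, these conditions are equivalent.*

(i) *$\mathcal L$ is contained in an LC.*

(ii) *$\mathcal L$ has a consistent, strongly monotone learner.*

(iii) *$\mathcal L$ has a consistent, iterative learner.*

(iv) *$\mathcal L$ has a strongly monotone learner with a uniformly decidable hypothesis space.*

(v) *$\mathcal L\subseteq\mathcal L_f$ for a sample-based LS $(V,f)$.*

**Proof.** Theorem 2.3 shows that (i) implies (ii), (iii) and (iv). Each of these implies (v) by Lemmas 3.2 and 3.3. Finally, (v) is a special case of (i). □

Two standard examples show that no other combination of the seven properties helps.

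**Example 3.5.** Let $K$ be computably enumerable but undecidable. The learner that always outputs one fixed index for $K$ has all seven properties except consistency. The class $\{K\}$ lies in no LC, since all languages of an LC are decidable.

**Example 3.6.** Let $h(\sigma)$ be a canonical index for $\Sigma^*\setminus\{w\}$, where $w$ is the length-lexicographically first word not in $\mathrm{content}(\sigma)$. Then $h$ learns exactly the complements of singletons, and it is consistent, conservative, set-driven and prudent.

It is also optimal. Suppose another learner for this class has converged after the initial segment $\sigma$ of a text for $L$, while $h$ has not. Then $L'=L(h(\sigma))$ differs from $L$, and $\sigma$ extends to a text for $L'$. On that text $h$ has converged after $\sigma$ and the other learner has not.

The class lies in no LC. Indeed, each finite subset of $\Sigma^*\setminus\{w\}$ is contained in $\Sigma^*\setminus\{w'\}$ for some $w'\ne w$, and so cannot be a characteristic set for $\Sigma^*\setminus\{w\}$.

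**Corollary 3.7.** *Let $\Pi$ be a subset of the seven properties. The classes having a learner with all properties in $\Pi$ are exactly the subclasses of LCs iff $\Pi$ contains consistency and at least one of strong monotonicity and iterativeness.*

**Proof.** If $\Pi$ is of this form, apply Theorems 2.3 and 3.4. Otherwise, one of the learners in Examples 3.5 and 3.6 has all properties in $\Pi$. □

## 4. Polytime learning of LCs

The characterization has an exact polynomial-time counterpart. In item (iv) below, the learner itself is under no time bound.

**Theorem 4.1.** *For any class $\mathcal L$, these conditions are equivalent.*

(i) *$\mathcal L\subseteq\mathcal L_f$ for a polytime LS $(V,f)$.*

(ii) *$\mathcal L$ has a consistent, strongly monotone, polytime learner.*

(iii) *$\mathcal L$ has a consistent, polytime iterative learner.*

(iv) *$\mathcal L$ has a strongly monotone learner whose hypothesis space is uniformly decidable in polynomial time.*

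(v) *$\mathcal L\subseteq\mathcal L_f$ for a sample-based polytime LS $(V,f)$.*

**Proof.** By Theorem 2.3, (i) implies (iii) and (iv). By Lemmas 3.2 and 3.3, each of (ii), (iii) and (iv) implies (v), which in turn implies (i).

Regarding (v) implies (ii): Compute $\phi_f(\sigma)$ with one supremum for each word of $\sigma$. Every intermediate grammar is a subset of $\mathrm{content}(\sigma)$, so the total time is polynomial in $\|\sigma\|$. □

In particular, if a lattice learner has polynomial update time, then its class is contained in the class of a polytime LS. This is a positive answer to the question of [10, Section 8] when the class may be enlarged. When it may not, the answer is negative, however the grammars are recoded.

**Theorem 4.2.** *There is an LS $(V,f)$ such that $\phi_f$ is polytime iterative, but no polytime LS $(V',f')$ satisfies $\mathcal L_{f'}=\mathcal L_f$.*

**Proof.** Let $A\notin\mathrm{EXP}$ be decidable in time $O(2^{2^n})$. For each word $u$, let $P_u=\{[u,j]\mid j\le|u|\}$ and $z_u=[u,|u|+1]$. Put
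$$c(S)=S\cup\{z_u\mid u\in A,\ P_u\subseteq S\}.$$
No $z_u$ belongs to any $P_{u'}$, so $c$ is a closure operator. Let $V$ consist of the finite closed sets under inclusion, and let $f(x)=c(\{x\})$. Code $F\in V$ by its sorted list of words followed by $2^{2^{k(F)}}$ padding symbols, where $k(F)=\max_u|F\cap P_u|$. This is an LS with $c_f=c$ on finite sets.

Consider an update of $F$ by a word $x\notin F$. It increases $k(F)$ by at most one, so the length of the padding is at most squared. The word $x$ completes at most one set $P_u$. If it does, then $k(F)\ge|u|$ already, so we can decide $u\in A$ in time linear in the length of the code of $F$. Inputs with incorrect padding can be recognized in polynomial time and left unchanged. Thus $\phi_f$ is polytime iterative.

Suppose $(V',f')$ is polytime and $\mathcal L_{f'}=\mathcal L_f$. Then $c_{f'}=c_f$, since both give the least member of the class containing their argument. Hence
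$$u\in A\iff f'(z_u)\sqsubseteq\bigsqcup_{x\in P_u}f'(x).$$
Choose $d\ge2$ such that the supremum of two codes of length at most $s$, for $s\ge2$, has length at most $s^d$. Evaluate the displayed supremum along a balanced binary tree. The leaves have codes of length at most some $s_0\ge2$ polynomial in $|u|$. So every code that occurs has length at most
$$s_0^{\,d^{\lceil\log(|u|+1)\rceil}}\le 2^{\mathrm{poly}(|u|)}.$$
One more supremum decides the comparison. Therefore $A\in\mathrm{EXP}$, a contradiction. □

## 5. Characteristic sets of LCs

The lattice of Lemma 3.3 can need far more data than the original learner, since a seed of size $n$ is used only for words of length at least $2^n$. In this section we give a different construction, which needs almost no additional data.

**Theorem 5.1.** *Let $h$ satisfy (a), (b) or (c) of Lemma 3.2, and let $g:\mathbb N\to\mathbb N$ be computable, non-decreasing and unbounded. Then there is an LS $(V,f)$ with $\mathbf{TxtEx}(h)\subseteq\mathcal L_f$ and the following property. For each $L\in\mathbf{TxtEx}(h)$ and each locking sequence $\tau$ for $h$ on $L$, there is a set*
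$$E\subseteq L\cap\Sigma^{\le\|\tau\|}\quad\text{with}\quad|E|\le g(\|\tau\|)$$
*such that $\mathrm{content}(\tau)\cup E$ is a characteristic set for $L$.*

The idea is to define the closure as an intersection of auxiliary languages, called guards. Only a few guards violate any given rule, and one short example eliminates each of them.

**Proof.** Let $(R_\sigma)$ be the rule system from Lemma 3.2. Put $N_m=\sum_{j\le m}2^{|\Sigma^{\le j}|}$. Compute numbers $M_0<M_1<\cdots$ with $M_m\ge m$ and $g(M_m)\ge N_m$.

Call $X\subseteq\Sigma^{\le M}$ *$M$-stable* iff $R_\sigma\cap\Sigma^{\le M}\subseteq X$ for all $\sigma$ with $\|\sigma\|\le M$ and $\mathrm{content}(\sigma)\subseteq X$. This property is decidable.

Fix $m$. For each $C\subseteq\Sigma^{\le m}$, choose the first $M_m$-stable $X$ with $X\cap\Sigma^{\le m}=C$, if there is one. Extend $X$ to a language $P$ by letting $P\cap\Sigma^{\le M_m}=X$ and, for $|x|>M_m$,
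$$x\in P\iff\exists\sigma:\ \|\sigma\|<|x|,\ \mathrm{content}(\sigma)\subseteq P,\ x\in R_\sigma.\tag{3}$$
The right-hand side involves finitely many $\sigma$ and only words shorter than $x$, so (3) defines $P$ by recursion. We call these languages the *guards of level $m$*. There are at most $N_m$ guards of level at most $m$, and decision procedures for all of them can be computed from $m$.

We need two observations.

(A) *Suppose a language $S$ contains $R_\sigma$ whenever $\|\sigma\|\le M_m$ and $\mathrm{content}(\sigma)\subseteq S$. Then some guard of level $m$ agrees with $S$ on $\Sigma^{\le m}$.*

This holds because $S\cap\Sigma^{\le M_m}$ is $M_m$-stable.

(B) *Let $P$ be a guard of level $m$ with $\mathrm{content}(\sigma)\subseteq P$. If $\|\sigma\|\le M_m$, then $R_\sigma\subseteq P$. Otherwise, $R_\sigma\setminus P\subseteq\Sigma^{\le\|\sigma\|}$.*

Indeed, (3) puts into $P$ every word of $R_\sigma$ longer than $\max(M_m,\|\sigma\|)$. If $\|\sigma\|\le M_m$, stability covers the remaining words.

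Let $c(S)$ be the intersection of all guards containing $S$, or $\Sigma^*$ if there is none. This is a closure operator.

Regarding decidability: Given a finite $D$ and a word $x$, choose $m$ with $D\cup\{x\}\subseteq\Sigma^{\le m}$. By (B), every guard of level above $m$ satisfies the hypothesis of (A), and so agrees on $\Sigma^{\le m}$ with a guard of level $m$. Thus $x\notin c(D)$ iff some guard of level at most $m$ contains $D$ and omits $x$. This is decidable, so Lemma 2.4 gives an LS $(V,f)$ with $c_f=c$ on finite sets.

Now let $L\in\mathbf{TxtEx}(h)$. By (R1), $L$ satisfies the hypothesis of (A) for every $m$. So for each finite $D\subseteq L$ and each $x\notin L$, some guard contains $D$ and omits $x$. Hence
$$c(D)\subseteq L\quad\text{for all finite }D\subseteq L.\tag{4}$$

Let $\tau$ be a locking sequence on $L$, so that $R_\tau=L$. Call a guard *bad* iff it contains $\mathrm{content}(\tau)$ but not all of $L$. By (B), a bad guard has a level $m$ with $M_m<\|\tau\|$, and it omits a word of $L\cap\Sigma^{\le\|\tau\|}$. Form $E$ by choosing one such word for each bad guard. If there is no bad guard, then $E=\emptyset$. Otherwise, for the largest $m$ with $M_m<\|\tau\|$,
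$$|E|\le N_m\le g(M_m)\le g(\|\tau\|).$$
Every guard containing $\mathrm{content}(\tau)\cup E$ contains $L$. Together with (4), this gives $c(\mathrm{content}(\tau)\cup E)=L$. In particular, $L\in\mathcal L_f$. □

## 6. Lower bounds for lattice learning

In this section we construct a single learner $h_0$ that shows the limits of both Theorem 4.1 and Theorem 5.1. The underlying observation is simple. If $L$ has a small characteristic set, then for most $z\in L$, every language of the LC that contains $L\setminus\{z\}$ also contains $z$. We use these forced inferences to carry out computations.

### 6.1. The learner

Let $W(u,w)$ hold iff either $u$ codes a Boolean formula and $w$ is a satisfying assignment, or $u$ codes a Turing machine that halts on empty input within $|w|$ steps. The two kinds of codes are disjoint, and assignments satisfy $|w|\le|u|$. The relation $W$ is decidable in polynomial time.

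Fix also a set $A\in\mathrm{EXP}\setminus\mathrm P$ and a one-tape machine deciding it in exponential time. We describe the computation table on input $u$ (see [16]) by a set $\Phi_u$ of Horn clauses. Suppose the table has $N$ rows. The atoms are the following.

- There is an atom $\mathit{start}$, of *time* $0$.
- For $1\le t\le N$, there are atoms of time $t$ stating that a given cell of row $t$ has a given content.
- There is an atom $\mathit{goal}$, of time $N+1$.

The clauses derive the first row from $\mathit{start}$, each later entry from the at most three adjacent entries in the preceding row, and $\mathit{goal}$ from an accepting entry in row $N$. Thus $u\in A$ iff $\mathit{goal}$ is derivable from $\mathit{start}$.

Write $t(a)$ for the time of an atom $a$. In each clause $X\to b$, the set $X$ is non-empty and all its atoms have time $t(b)-1$. Atoms and clauses are coded by words shorter than some $\ell\ge|u|+2$, where $\ell$ is a fixed polynomial in $|u|$. Given $u$, they can be recognized in polynomial time.

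**Definition 6.1.** We reserve three disjoint, efficiently coded kinds of words.

- A *point* is a word $[a,j]$. We put $B(a,m)=\{[a,j]\mid j<m\}$.
- A *key* is a word $\kappa=\langle w,Y,a,m\rangle$, where $w$ and $a$ are words, $m$ is a number, and $Y$ is a finite non-empty set of points, the *premises* of $\kappa$. We put $L_\kappa=\{\kappa\}\cup Y\cup B(a,m)$.
- A *label* is either a special word $e_0$ or a word $e=\langle u,m,r_0,r_1\rangle$ with $r_0,r_1<m$.

Each label $e$ has a language $H_e$. First,
$$H_{e_0}=\{e_0\}\cup\{\langle w,\{[0u,0]\},1u,m\rangle\mid W(u,w),\ m\in\mathbb N\}.$$
Now let $e=\langle u,m,r_0,r_1\rangle$. For an atom $a$, a clause $\gamma=(X\to b)$ of $\Phi_u$, and $j<m$, write
$$a^*=[a,r_{t(a)\bmod2}],\qquad \kappa(\gamma,j)=\langle\varepsilon,\{[a,j]\mid a\in X\},b,m\rangle,\qquad j_\gamma=r_{(t(b)-1)\bmod2}.$$
The premises of $\kappa(\gamma,j_\gamma)$ are then exactly the points $a^*$ with $a\in X$. We let
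$$H_e=\{e\}\ \cup\ \{\kappa(\gamma,j_\gamma)\mid\gamma\in\Phi_u\}\ \cup\bigcup_{a\text{ an atom}}\big(B(a,m)\setminus\{a^*\}\big).$$

For a set $S$, let $\Gamma(S)$ be the union of $S$, of $H_e$ for all labels $e\in S$, and of $B(a,m)$ for all keys $\langle w,Y,a,m\rangle\in S$ with $Y\subseteq S$.

The hypotheses of $h_0$ are finite sets $D$, with $L(D)=\Gamma(D)$. The first hypothesis is $\emptyset$. On reading a word $x\notin\Gamma(D)$, the learner replaces $D$ by $D\cup\{x\}$. On any other datum it keeps $D$.

**Lemma 6.2.** *The learner $h_0$ has these properties.*

(i) *It is polytime, iterative, consistent, conservative and strongly monotone. Its hypothesis space is uniformly decidable in polynomial time.*

(ii) *It learns every $L$ with $\Gamma(L)=L$ that is finite or is the union of some $H_e$ and a finite set.*

(iii) *It learns every $H_e$, with the one-word locking sequence $e$. For every key $\kappa$ with premises $Y$, it learns $L_\kappa$, and any listing of $Y\cup\{\kappa\}$ is a locking sequence.*

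**Proof.** (i) The relation $x\in H_e$ is decidable in time polynomial in $|e|+|x|$. So $x\in\Gamma(D)$ is decidable in time polynomial in $\|D\|+|x|$. The claims follow because $\Gamma$ is extensive and monotone and the hypotheses are increasing subsets of the data.

(ii) The set $\Gamma(D)\setminus D$ never contains a label, so every label that is read belongs to all later hypotheses. Once $e$ has been read, no word of $H_e$ causes a change. Hence, on a text for $L$, the learner converges to some $D\subseteq L$. Consistency gives $L\subseteq\Gamma(D)\subseteq\Gamma(L)=L$.

(iii) The only label in $H_e$ is $e$, and no key in $H_e$ has a premise in $H_e$. So $\Gamma(H_e)=H_e$. The language $L_\kappa$ contains no label and only the key $\kappa$, so $\Gamma(L_\kappa)=L_\kappa$. Both languages are learned by (ii).

The operator $\Gamma$ fixes every proper subset of $\{e\}$ and of $Y\cup\{\kappa\}$, so $h_0$ stores all words of the stated sequences. As $\Gamma(\{e\})=H_e$ and $\Gamma(Y\cup\{\kappa\})=L_\kappa$, these sequences are locking by conservativeness. □

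### 6.2. Bounds on characteristic sets

For the rest of this section, let $(V,f)$ be any LS with $\mathbf{TxtEx}(h_0)\subseteq\mathcal L_f$. By Theorem 4.1 and Lemma 6.2(i), such spaces exist, even with $\phi_f$ polytime.

Fix a characteristic set $G_0$ for $H_{e_0}$. Since $G_0$ is finite, it can be built into an algorithm. Let $Q(u,m)$ be the statement
$$\exists z\in B(1u,m):\quad z\in c_f\big(G_0\cup\{[0u,0]\}\cup(B(1u,m)\setminus\{z\})\big).$$

**Lemma 6.3.** *Let $u$ be a word and $m$ a number.*

(i) *If no $w$ satisfies $W(u,w)$, then $Q(u,m)$ is false.*

(ii) *Suppose $W(u,w)$, and let $\kappa=\langle w,\{[0u,0]\},1u,m\rangle$. If $L_\kappa$ has a characteristic set with fewer than $m$ words, then $Q(u,m)$ is true.*

**Proof.** (i) For $z\in B(1u,m)$, let $S=H_{e_0}\cup\{[0u,0]\}\cup(B(1u,m)\setminus\{z\})$. No key in $S$ has its premise in $S$, so $\Gamma(S)=S$. By Lemma 6.2(ii), $S\in\mathcal L_f$. Thus $S$ contains the closure appearing in $Q(u,m)$, while $z\notin S$.

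(ii) Let $G$ be such a characteristic set, and choose $z\in B(1u,m)\setminus G$. The closure appearing in $Q(u,m)$ contains $c_f(G_0)=H_{e_0}$, and hence $\kappa$. It therefore contains $L_\kappa\setminus\{z\}\supseteq G$. So it contains $c_f(G)=L_\kappa$, and in particular $z$. □

This already shows that the function $g$ in Theorem 5.1 cannot be replaced by a constant, even if the additional words may be arbitrarily long.

**Theorem 6.4.** *For every LS $(V,f)$ with $\mathbf{TxtEx}(h_0)\subseteq\mathcal L_f$ and every $k$, some language learned by $h_0$ has a locking sequence of two words for $h_0$, but no characteristic set with at most $k$ words.*

**Proof.** Suppose this fails for some $k$. By Lemmas 6.2(iii) and 6.3, $Q(u,k+1)$ then holds iff $W(u,w)$ for some $w$. By (1), $Q$ is decidable. This would decide the halting problem. □

Our last theorem shows that time and data cannot both be preserved. The proof derives two collapses of complexity classes, which together contradict the time hierarchy theorem.

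**Theorem 6.5.** *Let $(V,f)$ be an LS with $\mathbf{TxtEx}(h_0)\subseteq\mathcal L_f$ such that $\phi_f$ is polytime. Then there is no polynomial $p$ such that, for all $L\in\mathbf{TxtEx}(h_0)$ and all locking sequences $\tau$ for $h_0$ on $L$, the language $L$ has a characteristic set of size at most $p(\|\tau\|)$.*

**Proof.** Suppose $p$ is such a polynomial, without loss of generality non-decreasing. By (1), $x\in c_f(D)$ is decidable in time polynomial in $\|D\|+|x|$. By Lemma 6.2(iii), each $L_\kappa$ has a characteristic set of size polynomial in $|\kappa|$, and each $H_e$ has one of size at most $p(|e|+1)$.

*Step 1: $\mathrm P=\mathrm{NP}$.* Let $u$ code a Boolean formula, and put $n=|u|+2$. If $w$ satisfies the formula, the key $\kappa$ in Lemma 6.3(ii) has length polynomial in $n+\log m$. So $L_\kappa$ has a characteristic set with at most $(n+\log m)^d$ words, for a constant $d$.

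Choose a constant $q$ with $(n+q\log n)^d<n^q$ for all $n\ge2$, and let $m=n^q$. By Lemma 6.3, the formula is satisfiable iff $Q(u,m)$ holds. Deciding $Q(u,m)$ takes $m$ closure tests on inputs of polynomial size. Hence satisfiability is in P.

*Step 2: $A\in\mathrm{NP}$.* Let $u$ be an input. For $\gamma\in\Phi_u$ and $j<m$, the key $\kappa(\gamma,j)$ has length polynomial in $\ell+\log m$. So we can fix a characteristic set $G_{\gamma,j}$ for $L_{\kappa(\gamma,j)}$ with at most $(\ell+\log m)^{d'}$ words, where $d'$ is a constant independent of $u$ and $m$. These sets do not depend on $r_0$ or $r_1$. Let $m=2^{q'\ell}$, where the constant $q'$ is so large that, for all $\ell\ge2$,
$$2^\ell(\ell+\log m)^{d'}<m.\tag{5}$$

Consider the following nondeterministic algorithm. Guess $r_0,r_1<m$ and put $e=\langle u,m,r_0,r_1\rangle$. Guess a set $G$ with $\|G\|\le p(|e|+1)$. Accept iff
$$G\subseteq H_e\qquad\text{and}\qquad \mathit{goal}^*\in c_f(G\cup\{\mathit{start}^*\}).$$
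This takes time polynomial in $|u|$.

Regarding soundness: Let $S=H_e\cup\{a^*\mid a\text{ is derivable from }\mathit{start}\}$. This set is finite. Let $\gamma=(X\to b)$ be a clause. If all premises of $\kappa(\gamma,j_\gamma)$ lie in $S$, then all atoms of $X$ are derivable. Then $b$ is derivable too, and $B(b,m)\subseteq S$. Hence $\Gamma(S)=S$, and $S\in\mathcal L_f$ by Lemma 6.2(ii). If the algorithm accepts, then $\mathit{goal}^*\in c_f(G\cup\{\mathit{start}^*\})\subseteq S$. As $\mathit{goal}^*\notin H_e$, the atom $\mathit{goal}$ is derivable, so $u\in A$.

Regarding completeness: Choose $r_0$ and $r_1$ independently and uniformly from $\{0,\dots,m-1\}$. For a clause $\gamma=(X\to b)$, the set $G_{\gamma,j_\gamma}$ is determined by one of these two numbers, and the point $b^*$ by the other. Therefore
$$\Pr[b^*\in G_{\gamma,j_\gamma}]\le\frac{(\ell+\log m)^{d'}}{m}.$$
There are fewer than $2^\ell$ clauses. By (5) and the union bound, we can fix $r_0$ and $r_1$ such that
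$$b^*\notin G_{\gamma,j_\gamma}\quad\text{for every clause }\gamma=(X\to b).\tag{6}$$

Let $G$ be a characteristic set for $H_e$ of size at most $p(|e|+1)$, and let $C=c_f(G\cup\{\mathit{start}^*\})$. Then $H_e\subseteq C$. We show by induction on derivations that $a^*\in C$ for every derivable atom $a$.

This is clear for $\mathit{start}$. Let $\gamma=(X\to b)$ be a clause with $a^*\in C$ for all $a\in X$, and let $\kappa=\kappa(\gamma,j_\gamma)$. Then $C$ contains $\kappa$, its premises, and $B(b,m)\setminus\{b^*\}$. So $C$ contains $L_\kappa\setminus\{b^*\}$, which contains $G_{\gamma,j_\gamma}$ by (6). It follows that $C\supseteq c_f(G_{\gamma,j_\gamma})=L_\kappa$, and hence $b^*\in C$.

Thus, if $u\in A$, then $\mathit{goal}^*\in C$ and the algorithm accepts with these guesses. This proves $A\in\mathrm{NP}$.

Steps 1 and 2 give $A\in\mathrm P$, contrary to the choice of $A$. □

## 7. Conclusions and outlook

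Consistency together with either strong monotonicity or iterativeness already places a class inside a lattice class. The other properties of lattice learners can then be obtained while preserving polynomial time, or while nearly preserving the amount of data, but in general not both.

Two quantitative questions remain open. Theorem 6.5 gives a superpolynomial lower bound on characteristic sets, but we have not determined the exact growth that a polytime lattice learner must incur. That theorem also measures time in the total size of the data, as in [5]. It does not cover polytime lattice spaces whose grammars grow superpolynomially under repeated suprema, and we do not know whether such spaces can always have small characteristic sets.

[^1]: Theorem 4.7 of [10] is worded as "is an LC". Learnability passes to subclasses, whereas being an LC does not: the two languages in $\{\{0\},\{1\}\}$ have no upper bound in that class. We therefore state that theorem, and ours, in terms of containment.
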